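# A SHARP CONVERGENCE CONDITION FOR THE INEXACT UZAWA ALGORITHM ON NESTED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Uzawa algorithm for symmetric and coercive saddle point problems on Hilbert spaces, with corrections taken from nested subspaces. Let $m$ and $M$ be the inf-sup and continuity constants, let $\kappa=M^2/m^2$, and fix $\tau=\alpha M^2\in(0,2)$, where $\alpha$ is the relaxation parameter. The known theory requires the total relative error $\delta$ of the inner solve to be smaller than $(2-\tau)/(2+\tau)$. We prove that this bound is needed only for the algebraic error $\epsilon$, measured against the Galerkin solution. If $\epsilon<(2-\tau)/(2+\tau)$, the algorithm converges linearly for every $\delta<1$, and neither inequality can be relaxed. The asymptotic convergence factor is at most $1-c(1-\delta)^2/\kappa$, with $c=c(\tau,\epsilon)>0$. For exact Galerkin solves and $\kappa\to\infty$, the worst-case factor has a sharp transition at $(1-\delta^2)\log^2\kappa=\pi^2\tau/(2-\tau)$. Above this value the algorithm is asymptotically as fast as the exact Uzawa method, and below it the order $(1-\delta)^2/\kappa$ is attained. As an application, an adaptive Uzawa method for the incompressible Stokes system with one refinement per pressure update converges linearly. No discrete LBB condition is used.

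**Key words.** inexact Uzawa algorithm, saddle point system, multilevel methods, quasi-orthogonality, Stokes problem

**AMS subject classifications.** 65F10, 65N22, 65N30, 65N55

## 1. Introduction.

In this paper, we determine how accurately the elliptic problems in the Uzawa method [1] have to be solved when they are discretized on a growing sequence of spaces. This is the situation in multilevel and adaptive methods for the Stokes equations and related systems. The error of each inner solve then has a discretization part and an algebraic part, and we show that the two play very different roles.

We use the framework of Bacuta [2]. Let $V$ and $P$ be real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $(\cdot,\cdot)$ and norms $|\cdot|$ and $\|\cdot\|$. Let $b(\cdot,\cdot)$ be a bilinear form on $V\times P$ with

$$
\inf_{q\in P}\sup_{v\in V}\frac{b(v,q)}{\|q\|\,|v|}=m>0,\qquad
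\sup_{q\in P}\sup_{v\in V}\frac{b(v,q)}{\|q\|\,|v|}=M<\infty. \tag{1.1}
$$

Define $A:V\to V^*$, $B:V\to P$, and $B^*:P\to V^*$ by $\langle Au,v\rangle=a(u,v)$ and $(Bv,q)=\langle B^*q,v\rangle=b(v,q)$. Given $f\in V^*$ and $g\in P$, we seek $(u,p)\in V\times P$ such that

$$
Au+B^*p=f,\qquad Bu=g. \tag{1.2}
$$

By [2, section 2], this problem has a unique solution, $\|B\|=M$, and the spectrum of $BA^{-1}B^*$ lies in $[m^2,M^2]$. For a relaxation parameter $\alpha$, we set

$$
\tau=\alpha M^2,\qquad \kappa=M^2/m^2,\qquad t_1=\alpha m^2=\tau/\kappa .
$$

We assume throughout that $0<\tau<2$. The exact Uzawa method then converges with the factor

$$
\gamma=\|I-\alpha BA^{-1}B^*\|=1-\min\{t_1,2-\tau\}.
$$

In the inexact method [6, 11], the action of $A^{-1}$ on the residual is computed with a relative error $\delta$. Theorems 4.2 and 6.2 of [2] give convergence for

$$
\delta<\frac{1-\gamma}{1-\gamma+2\tau}, \tag{1.3}
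$$

that is, for $\delta<1/(1+2\kappa)$ when $\tau=1$. Thresholds independent of $\kappa$ were found in finite dimensions by Cheng [9] and by Hu and Zou [15]. On Hilbert spaces, Bacuta [3] (see also Bacuta and Monk [4]) replaced (1.3) by

$$
\delta<\epsilon_0:=\frac{2-\tau}{2+\tau}, \tag{1.4}
$$

which reads $\delta<1/3$ when $\tau=1$. This is the best condition that we know of. In the multilevel setting it is imposed on the total error, discretization included.

We prove that only the algebraic error has to be smaller than $\epsilon_0$, while the total relative error may be any $\delta<1$. We also study the worst-case convergence factor. For large $\kappa$, the speed of the exact method is retained asymptotically even when $1-\delta$ is a sufficiently large multiple of $\log^{-2}\kappa$. For exact Galerkin solves we find the critical multiple.

The proofs use multipliers in the frequency domain. This technique comes from control theory [18] and was applied to gradient methods with relative errors in [13, 17]. The additional point here is that Galerkin orthogonality on nested spaces makes every causal multiplier admissible.

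The paper is organized as follows. Section 2 describes the algorithm and the two accuracy conditions. Section 3 establishes a quasi-orthogonality estimate for the iterates, and section 4 contains the convergence theorem. In section 5, we bound the worst-case factor from both sides. The Stokes system is treated in section 6.

## 2. The inexact Uzawa algorithm on nested spaces.

Let $V_1\subset V_2\subset\cdots\subset V$ be closed subspaces, which may be chosen during the iteration. The following is the modified inexact Uzawa method of [2, Algorithm 6.1]. For $V_k=V$, it is the usual inexact Uzawa method.

**ALGORITHM 2.1.** *Let $(u_0,p_0)\in V\times P$. For $k=1,2,\dots$, choose an approximation $s_k\in V_k$ of*

$$
D_k=A^{-1}(f-Au_{k-1}-B^*p_{k-1}),
$$

*and set*

$$
u_k=u_{k-1}+s_k,\qquad p_k=p_{k-1}+\alpha(Bu_k-g).
$$

Let $d_k$ be the Galerkin approximation of $D_k$, that is, its $a$-orthogonal projection onto $V_k$. For $\delta,\epsilon\in[0,1)$, we consider a condition on the *total error*,

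$$
|s_k-D_k|\le\delta\,|D_k|,\qquad k\ge1, \tag{2.1}
$$

and a condition on the *algebraic error*,

$$
|s_k-d_k|\le\epsilon\,|d_k|,\qquad k\ge1. \tag{2.2}
$$

Nothing else is assumed about the process that produces $s_k$. The case $\epsilon=0$, with $u_0\in V_1$, is the multilevel exact Uzawa method of [2, Algorithm 6.3].

We write

$$
e_k=u-u_k,\quad q_k=p-p_k,\quad w_k=D_k-s_k,\quad E_k=|e_k|+M\|q_k\|.
$$

From (1.2), we obtain

$$
s_k=e_{k-1}-e_k,\qquad q_k=q_{k-1}+\alpha Be_k,\qquad w_k=e_k+A^{-1}B^*q_{k-1}. \tag{2.3}
$$

We also set

$$
\sigma=\frac{1-\epsilon}{1+\epsilon},\qquad h=\frac{\epsilon}{1-\epsilon^2},\qquad
\|v\|_{\rho,N}=\Big(\sum_{k=1}^N\rho^{-2k}|v_k|^2\Big)^{1/2}.
$$

The inequality $\epsilon<\epsilon_0$ is equivalent to $\tau<2\sigma$.

**LEMMA 2.2.** *The following statements hold.*

(i) *Condition (2.1) implies (2.2) with $\epsilon=\delta$.*

(ii) *If (2.2) holds, then $a(w_k-\epsilon hs_k,v)\le h|s_k|\,|v|$ for all $v\in V_k$.*

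(iii) *If (2.1) and (2.2) hold, then $\sigma(1-\delta^2)|w_k|^2\le|s_k|^2$.*

*Proof.* We omit the index $k$. Let $x=d-s\in V_k$ and $y=D-d\perp V_k$, so that $w=x+y$. Condition (2.1) reads $|x|^2+|y|^2\le\delta^2(|d|^2+|y|^2)$, which gives (i).

Condition (2.2) reads $|x|^2\le\epsilon^2|x+s|^2$. After completing the square, it becomes $|x-\epsilon hs|\le h|s|$. Since $a(w,v)=a(x,v)$ for $v\in V_k$, we get (ii).

For (iii), we use $|x|\le\epsilon|d|$ to write

$$
(1-\delta^2)|w|^2\le(1-\delta^2)|D|^2\le|D|^2-|w|^2=|d|^2-|x|^2\le\sigma^{-1}(|d|-|x|)^2\le\sigma^{-1}|s|^2 .\qquad∎
$$

**LEMMA 2.3.** *For $\gamma<\rho<1$ and $N\ge1$,*

$$
\Big(\sum_{k=0}^N\rho^{-2k}E_k^2\Big)^{1/2}\le\frac{5}{\rho-\gamma}\,\big(E_0+\|w\|_{\rho,N}\big).
$$

*Proof.* By (2.3), $q_k=(I-\alpha BA^{-1}B^*)q_{k-1}+\alpha Bw_k$. Therefore

$$
M\|q_k\|\le\gamma M\|q_{k-1}\|+\tau|w_k|,\qquad |e_k|\le|w_k|+M\|q_{k-1}\|. \tag{2.4}
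$$

Let $X^2=\sum_{k=0}^N\rho^{-2k}M^2\|q_k\|^2$. The first inequality gives $X\le E_0+\gamma X/\rho+2\|w\|_{\rho,N}$. The second gives $(\sum_{k=0}^N\rho^{-2k}|e_k|^2)^{1/2}\le E_0+\|w\|_{\rho,N}+X/\rho$. The result follows by solving for $X$ and adding. ∎

## 3. A quasi-orthogonality estimate.

In this section, we assume only (2.2), with $\epsilon<\epsilon_0$. We show that the corrections $s_k$ are on average small compared with the errors $w_k$, up to a term coming from the initial error.

Fix $\chi\in(\tau/2,\sigma)$ and let $\omega=1/(\sigma-\chi)$. The function $x\mapsto x-hx^2$ takes the values $0$ and $\sigma$ at $x=0$ and $x=1-\epsilon$. Hence there is $\vartheta\in(0,1-\epsilon)$ with

$$
\vartheta-h\vartheta^2=\chi .
$$

In sections 3–5, the positive constants $c$ and $C$ depend only on $\tau$, $\epsilon$, and fixed auxiliary parameters such as $\chi$ and $\lambda$. They do not depend on $\kappa$ or $\delta$. The constant $K$ may depend on all scalar parameters and on the multiplier $J$ below, but not otherwise on the problem, the spaces $V_k$, or the iterates, and not on $N$.

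The operator $A^{-1}B^*$ is the Hilbert adjoint of $B$. Thus $T=\alpha A^{-1}B^*B$ is self-adjoint on $V$, with spectrum in

$$
\Sigma=\{0\}\cup[t_1,\tau].
$$

For complex $z$ and real $t$, let

$$
\zeta=1-\frac1z,\qquad r=|\zeta|,\qquad W=W(z,t)=1+\frac{t}{z-1}=1-t+\frac t\zeta .
$$

For a function $J=J(z)$, we define the following real function of $(z,t)$:

$$
Q(J)=2\operatorname{Re}\big[\bar J\,(W+\epsilon h\zeta)\big]-\frac h\omega|J|^2-(1+h\omega)r^2. \tag{3.1}
$$

We call $J$ a *$\rho$-multiplier* if $J/\zeta$ is holomorphic in a neighborhood of $\{|z|\ge\rho\}\cup\{\infty\}$ and is real for real $z$. The mean value over the circle $|z|=\rho$ is denoted by $\int_\rho$.

**LEMMA 3.1.** *Let $\gamma<\rho<1$ and $\nu>0$. Assume that a $\rho$-multiplier $J$ satisfies*

$$
Q(J)\ge-\nu|W|^2\qquad\text{for } |z|=\rho,\ t\in\Sigma. \tag{3.2}
$$

*Then, for all $N\ge1$,*

$$
\|s\|_{\rho,N}\le\sqrt\nu\,\|w\|_{\rho,N}+KE_0. \tag{3.3}
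$$

*Proof.* Only the first $N$ steps enter (3.3), so we may take $V_k=V$ and $s_k=D_k$ for $k>N$. This preserves nestedness and (2.2), and it gives $w_k=0$ for $k>N$. By (2.4), the series $\hat e(z)=\sum_{k\ge1}e_kz^{-k}$ converges for $|z|>\gamma$ in the complexification of $V$. The same is true of the analogous series $\hat s$ and $\hat w$.

From (2.3), $w_k=e_k+A^{-1}B^*q_0+T\sum_{i=1}^{k-1}e_i$. Therefore

$$
\hat s=\frac{e_0}z-\zeta\hat e,\qquad \hat w=W(z,T)\,\hat e+\frac{A^{-1}B^*q_0}{z-1},
$$

first for $|z|>1$, and then for $|z|>\gamma$, $z\ne1$, by analytic continuation. With $v=\hat e-e_0/(z-1)$, we have on $|z|=\rho$

$$
\hat s=-\zeta v,\qquad |\hat w-W(z,T)v|\le KE_0. \tag{3.4}
$$

Expand $-J/\zeta=\sum_{n\ge0}c_nz^{-n}$. The coefficients are real, and the series converges absolutely on $|z|=\rho$. Set $\phi_k=\sum_{i=1}^kc_{k-i}s_i$, so that $\hat\phi=Jv$. Since the spaces are nested, $\phi_k\in V_k$. Lemma 2.2(ii) and Young's inequality give

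$$
2a(w_k-\epsilon hs_k,\phi_k)-\frac h\omega|\phi_k|^2-h\omega|s_k|^2\le0 .
$$

We multiply by $\rho^{-2k}$, sum over $k\ge1$, and use Parseval's identity and (3.4). This yields

$$
\int_\rho a\big(Q(J)|_{t=T}\,v,v\big)+\|s\|_{\rho,\infty}^2\le KE_0\Big(\int_\rho|v|^2\Big)^{1/2}.
$$

Let $X^2=\int_\rho|W(z,T)v|^2$. By (3.2) and the spectral theorem, the first term is at least $-\nu X^2$. Since $\rho>\gamma$, the function $|W|$ is bounded away from zero for $|z|=\rho$ and $t\in\Sigma$. Hence

$$
\|s\|_{\rho,\infty}^2\le\nu X^2+KE_0X\le\Big(\sqrt\nu\,X+\frac{KE_0}{2\sqrt\nu}\Big)^2 .
$$

Finally, $X\le\|w\|_{\rho,N}+KE_0$ by (3.4). ∎

Our multipliers are products of a filter that vanishes at $z=1$ and the function

$$
J_0=\omega\big(2\vartheta+(1-\vartheta)\zeta\big).
$$

We write

$$
j_0=2\omega\vartheta,\qquad Z=\bar J_0\,(W+\epsilon h\zeta),\qquad Q_0(t)=2\omega(2\chi-t).
$$

Since $\chi>\tau/2$, the function $Q_0$ is positive on $[0,\tau]$.

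**LEMMA 3.2.** *Let $1/2\le\rho<1$ and $\eta=\rho^{-2}-1$, so that $\eta\le6(1-\rho)$.*

(i) *If $|z|\ge\rho$ and $y\ge2\eta$, then $\operatorname{Re}(\zeta+y)>0$ and $|\zeta+y|^2\ge r^2+y^2/2$.*

(ii) *If $|z|=\rho$ and $0\le t\le\tau$, then*

$$
|Q(J_0)-Q_0(t)|\le C\eta\,(1+t/r^2),\qquad |Z-j_0|\le C(r+t/r).
$$

(iii) *If $|z|=\rho$, $t\in\Sigma$, and $1-\rho\le\lambda(1-\gamma)$ for a fixed $\lambda\in(0,1)$, then $|W|\ge c\,(1+t/r)$.*

*Proof.* For $|z|\ge\rho$, we have $r\le3$ and $|1-\zeta|^2\le1+\eta$. The latter means that

$$
2\operatorname{Re}\zeta\ge r^2-\eta,
$$

with equality on $|z|=\rho$. This gives (i).

On $|z|=\rho$, it follows that $2\operatorname{Re}(1/\zeta)=1-\eta/r^2$ and $2\operatorname{Re}(\bar\zeta/\zeta)=(r^2-\eta)^2/r^2-2$. Let $\doteq$ denote equality up to terms bounded by $C\eta(1+t/r^2)$. Then

$$
\begin{aligned}
2\operatorname{Re}(W+\epsilon h\zeta)&\doteq2-t+\epsilon hr^2,\\
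2\operatorname{Re}\big[\bar\zeta(W+\epsilon h\zeta)\big]&\doteq(1+2\epsilon h)r^2-2t,\\
|J_0|^2&\doteq\omega^2\big(4\vartheta^2+(1-\vartheta^2)r^2\big).
\end{aligned}
$$

We insert these in (3.1) and use $\vartheta-h\vartheta^2=\chi$ and $1-2h(1-\epsilon)=\sigma$. The result is

$$
Q(J_0)\doteq\omega(4\chi-2t)+\big(\omega(\sigma-\chi)-1\big)r^2=Q_0(t).
$$

The bound on $Z-j_0$ follows from $|W-1|\le2t/r$ and $r\le3$. This proves (ii).

Part (iii) is trivial for $t=0$. For $t\in[t_1,\tau]$, we have $1-\gamma\le1-|1-t|$, and so

$$
|z-1+t|\ge\rho-|1-t|\ge(1-\lambda)\min\{t,2-t\}\ge(1-\lambda)(1-\tau/2)\,t .
$$

Consequently, $|z-1|+t\le C|z-1+t|$. We divide by $|z-1|$ and use $|z-1|\le r$. ∎

**THEOREM 3.3.** *Assume (2.2) with $\epsilon<\epsilon_0$. There is $c_0=c_0(\tau,\epsilon)>0$ such that, for every $\nu\in(0,1]$, the number $\rho=1-c_0\nu^2/\kappa$ exceeds $\gamma$ and*

$$
\|s\|_{\rho,N}\le\sqrt\nu\,\|w\|_{\rho,N}+KE_0,\qquad N\ge1 .
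$$

*Proof.* Let $\chi$ be the midpoint of $(\tau/2,\sigma)$. For a small $c_1>0$, set

$$
\beta=c_1\nu t_1,\qquad 1-\rho=c_1\nu\beta .
$$

Since $1-\gamma\ge(1-\tau/2)t_1$, we have $\rho\ge1/2$, $1-\rho\le(1-\gamma)/2$, and $\beta\ge2\eta$ once $c_1$ is small in terms of $\tau$.

Let $F=\zeta/(\zeta+\beta)$. By Lemma 3.2(i), $J=FJ_0$ is a $\rho$-multiplier. We have $F=|F|^2+F_1$ with $F_1=\beta\zeta/|\zeta+\beta|^2$, and hence

$$
Q(J)=|F|^2Q(J_0)+2\operatorname{Re}(\bar F_1Z)-(1+h\omega)(1-|F|^2)r^2 .
$$

On $|z|=\rho$, Lemma 3.2(i) and $2\operatorname{Re}\zeta\ge-\eta$ give

$$
|F|\le1,\qquad 1-|F|^2\le2|1-F|\le\frac{2\beta}r,\qquad |F_1|\le\frac\beta r,\qquad \operatorname{Re}F_1\ge-\frac\eta\beta .
$$

We write $Z=j_0+(Z-j_0)$ and use Lemma 3.2(ii), $Q_0>0$, and $\eta\le\beta$. This gives

$$
Q(J)\ge-C\Big(\frac\eta\beta+\beta\Big(1+\frac t{r^2}\Big)\Big).
$$

For $t\in\Sigma$, we have $t\le t^2/t_1$. By Lemma 3.2(iii), $1\le C|W|^2$ and $1+t/r^2\le C|W|^2/t_1$. Therefore

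$$
Q(J)\ge-C\Big(\frac\eta\beta+\frac\beta{t_1}\Big)|W|^2\ge-Cc_1\nu\,|W|^2 ,
$$

where $C$ does not depend on $c_1$ or $\nu$. We take $c_1\le1/C$ and apply Lemma 3.1. The theorem follows with $c_0=c_1^2\tau$. ∎

*Remark 3.4.* Theorem 3.3 plays the role of the general quasi-orthogonality introduced in [7]. Feischl [12] proved a relaxed form of that property for Galerkin solutions on uniformly inf-sup stable spaces; see also Gantumur [14]. Theorem 3.3 concerns Uzawa iterates, and it holds on arbitrary nested spaces.

## 4. Convergence for every total error smaller than one.

We can now prove the main result. By Lemma 2.2(i), there is no loss of generality in taking $\epsilon\le\delta$.

**THEOREM 4.1.** *Let $0<\alpha<2/M^2$, $0\le\delta<1$, and $\epsilon_0=(2-\alpha M^2)/(2+\alpha M^2)$.*

(i) *If $\epsilon<\epsilon_0$, there are constants $c=c(\tau,\epsilon)>0$ and $K=K(\tau,\epsilon,\delta,\kappa)$ such that every sequence built by Algorithm 2.1 under (2.1) and (2.2) satisfies*

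$$
E_k\le K\Big(1-c\,(1-\delta)^2\frac{m^2}{M^2}\Big)^kE_0,\qquad k\ge0 .
$$

(ii) *If $\epsilon_0\le\epsilon\le\delta$, there are a problem with the constants $m$ and $M$ and a sequence satisfying (2.1) and (2.2) for which $E_k=E_0>0$ for all $k$.*

*Proof.* Take $\nu=\sigma(1-\delta^2)/4$, and let $\rho$ be as in Theorem 3.3. By Lemma 2.2(iii),

$$
2\sqrt\nu\,\|w\|_{\rho,N}\le\|s\|_{\rho,N}\le\sqrt\nu\,\|w\|_{\rho,N}+KE_0 .
$$

Thus $\|w\|_{\rho,N}\le KE_0$ for all $N$, and (i) follows from Lemma 2.3.

For (ii), consider the Euclidean spaces and the operator

$$
V=P=\mathbb R^2,\qquad B=\operatorname{diag}(m,M), \tag{4.1}
$$

with $V_k=V$. Let $e_k=(-1)^k(0,1)$ and $q_k=\frac\alpha2Be_k$. Then (2.3) holds with $s_k=-2e_k$ and $w_k=(1-\tau/2)e_k$. Hence $d_k=D_k=-(1+\tau/2)e_k$ and $s_k=(1+\epsilon_0)D_k$. ∎

*Remark 4.2.* The condition $\delta<1$ is also necessary, since $\delta=1$ allows $V_k=\{0\}$. Taking $\epsilon=\delta$ in (i) recovers convergence under (1.4), and hence under (1.3). The new range is $\epsilon<\epsilon_0\le\delta<1$. We have not optimized $c$ and $K$, and for very small $\delta$ the explicit estimate in [2] can be the better one.

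The tests (6.10) and (6.13) of [2] require the discretization error to be a small, known fraction of the computed correction. The next result shows that any fixed multiple is enough. In particular, the reliability constant of an a posteriori estimator does not have to be known.

**COROLLARY 4.3.** *Assume (2.2) with $\epsilon<\epsilon_0$. If $|D_k-d_k|\le H|s_k|$ for all $k$ and some finite $H$, then Algorithm 2.1 converges linearly.*

*Proof.* We have $|D_k-d_k|\le2H|d_k|$. By orthogonality, (2.1) holds with $\delta^2=(\epsilon^2+4H^2)/(1+4H^2)<1$. ∎

*Remark 4.4.* Let $\Psi:V^*\to V$ be any map with $|\Psi\phi-A^{-1}\phi|\le\delta\|\phi\|_{V^*}$, as in [2, Theorem 4.2], but with an arbitrary $\delta<1$. Let $V_k$ be the span of the vectors $\Psi(f-Au_{i-1}-B^*p_{i-1})$, $i\le k$, and take $s_k=d_k$. Then (2.1) holds by the best approximation property, and $\epsilon=0$. At the cost of storing and orthogonalizing these vectors, one application of $\Psi$ per step gives linear convergence for all $0<\alpha<2/M^2$.

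## 5. The worst-case convergence factor.

Let $\rho_*=\rho_*(\tau,\kappa,\delta,\epsilon)$ be the supremum of $\limsup_kE_k^{1/k}$ over all problems satisfying (1.1), all nested spaces, and all sequences satisfying (2.1) and (2.2). The exact Uzawa method on (4.1) shows that $\rho_*\ge\gamma$. For $\epsilon<\epsilon_0$, we therefore have

$$
\gamma\le\rho_*\le1-c\,(1-\delta)^2/\kappa . \tag{5.1}
$$

We show that each of these bounds describes the true behavior in its own range of $(1-\delta^2)\log^2\kappa$. Define

$$
\Lambda_\epsilon=\frac{\pi^2(1+\epsilon)^2\,\tau}{\sigma(2\sigma-\tau)},\qquad\text{so that}\qquad \Lambda_0=\frac{\pi^2\tau}{2-\tau}.
$$

### 5.1. The range without loss of speed.

**THEOREM 5.1.** *Let $\epsilon<\epsilon_0$, $\Lambda>\Lambda_\epsilon$, and $0<\lambda<1$. There is $\kappa_0=\kappa_0(\tau,\epsilon,\Lambda,\lambda)$ such that, if $\kappa\ge\kappa_0$ and $(1-\delta^2)\log^2\kappa\ge\Lambda$, then*

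$$
\lambda(1-\gamma)\le1-\rho_*\le1-\gamma .
$$

*Proof.* Since $\vartheta<1-\epsilon$, we have $\vartheta/\chi=1/(1-h\vartheta)\le1+\epsilon$. Hence

$$
\Lambda':=\frac{\pi^2j_0^2}{Q_0(0)}=\frac{\pi^2\omega\vartheta^2}{\chi}\le\frac{\pi^2(1+\epsilon)^2\chi}{\sigma-\chi}.
$$

The right-hand side tends to $\sigma\Lambda_\epsilon$ as $\chi\to\tau/2$. We fix $\chi$ so that $\Lambda'<\sigma\Lambda$.

Below, $\kappa\to\infty$, and all estimates are uniform for $|z|=\rho$ and $t\in\Sigma$. For large $\kappa$, we have $1-\gamma=t_1$. Set

$$
\rho=1-\lambda t_1,\qquad\beta=t_1\log^3\kappa,\qquad\beta'=\log^{-3}\kappa,\qquad L=\log(\beta'/\beta)=(1+o(1))\log\kappa .
$$

Then $\eta/\beta=O(L^{-3})$, so Lemma 3.2(i) applies to every $y\ge\beta$. We average the filters of section 3 on a logarithmic scale:

$$
F=\frac1L\int_\beta^{\beta'}\frac{\zeta}{\zeta+y}\,\frac{dy}y=1-\frac1L\int_\beta^{\beta'}\frac{dy}{\zeta+y}.
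$$

Then $J=F^2J_0$ is a $\rho$-multiplier, and

$$
|F|\le\min\Big\{1,\frac{2r}\beta\Big\},\qquad|1-F|\le\frac{\beta'}{Lr},\qquad|\operatorname{Im}F|\le\frac\pi{2L}. \tag{5.2}
$$

The first two bounds follow from Lemma 3.2(i). For the third, $L\operatorname{Im}F=\arg(\zeta+\beta)-\arg(\zeta+\beta')$, and the two points lie in the same closed quadrant.

Since $F^2=|F|^2+2iF\operatorname{Im}F$ and $|F|^4\le|F|^2$, we have

$$
Q(J)\ge|F|^2Q(J_0)-4|F|\,|\operatorname{Im}F|\,|Z|-(1+h\omega)(1-|F|^2)r^2 .
$$

By (5.2),

$$
(1-|F|^2)r^2\le\frac{2\beta'r}L,\qquad|F|^2\eta\Big(1+\frac t{r^2}\Big)\le\eta+\frac{2\eta}\beta\,\frac tr .
$$

Parts (ii) and (iii) of Lemma 3.2 now give

$$
Q(J)\ge|F|^2Q_0(t)-4|F|\,|\operatorname{Im}F|\,|Z|-CL^{-3}|W|^2. \tag{5.3}
$$

Suppose first that $r+t\ge1/L$. Then $|W|\ge c/(Lr)$, so $|\operatorname{Im}F|\le|1-F|\le C\beta'|W|$. Since also $|Z|\le C|W|$, we get $Q(J)\ge-CL^{-3}|W|^2$.

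Suppose next that $r+t<1/L$. Then $Q_0(t)=Q_0(0)+o(1)$ and $|Z|\le(j_0+o(1))|W|$. Completing the square in $|F|$ and using (5.2), we find that the sum of the first two terms on the right of (5.3) is at least

$$
-\frac{4|\operatorname{Im}F|^2|Z|^2}{Q_0(t)}\ge-\frac{\Lambda'+o(1)}{L^2}\,|W|^2 .
$$

Thus (3.2) holds with $\nu=(\Lambda'+o(1))/\log^2\kappa$. For large $\kappa$, this is smaller than $\sigma\Lambda/\log^2\kappa\le\sigma(1-\delta^2)$. Lemmas 3.1 and 2.2(iii) give $\|w\|_{\rho,N}\le KE_0$ for all $N$, and Lemma 2.3 gives $\rho_*\le\rho$. ∎

### 5.2. The range of slow convergence.

The lower bound comes from sequences in which each step is a rotated and scaled copy of the previous one. We write $\ell=1-z$.

**LEMMA 5.2.** *Let $0<\rho<1$. Let $t$, $H_0$, and $H_1$ be bounded measurable functions on $|z|=\rho$, invariant under $z\mapsto\bar z$, with $t_1\le t\le\tau$ and $H_0,H_1\ge0$. Assume that*

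$$
\psi=H_1(t-\ell)-H_0\ell
$$

*extends holomorphically to a neighborhood of the disk $|z|\le\rho$. Set*

$$
I_s=\int_\rho(H_0+H_1),\qquad I_w=\rho^2\int_\rho\frac{H_0|\ell|^2+H_1|t-\ell|^2}{|\ell|^4}.
$$

*If $I_s>0$ and $(1-\delta^2)I_w\le\delta^2I_s$, then $\rho_*\ge\rho$ for every $\epsilon\ge0$.*

*Proof.* Let $\mathcal H$ be the real Hilbert space of square integrable functions on $|z|=\rho$ with $v(\bar z)=\overline{v(z)}$, equipped with the inner product $\int_\rho v\,\overline{v'}$. Take

$$
V=\mathcal H\times\mathcal H,\qquad P=\mathcal H,\qquad B(v_0,v_1)=\sqrt{t/\alpha}\;v_1 .
$$

The two constants in (1.1) for this problem lie in $[m,M]$. They become exactly $m$ and $M$ if we add the block (4.1), with zero data and zero iterates.

For $k\ge0$, define

$$
e_k=\frac{z^{k+1}}\ell\big(\sqrt{H_0},\sqrt{H_1}\big),\qquad q_k=\frac{\alpha}{\zeta}Be_k .
$$

Choose the data so that $(u,p)=(e_0,q_0)$, and start from $(u_0,p_0)=(0,0)$. Then (2.3) holds with

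$$
s_k=z^k\big(\sqrt{H_0},\sqrt{H_1}\big),\qquad w_k=\frac{z^{k+1}}{\ell^2}\big(\ell\sqrt{H_0},\,(\ell-t)\sqrt{H_1}\big).
$$

Let $V_k=\operatorname{span}\{s_1,\dots,s_k\}$. For $i\le k$, the mean value property gives

$$
a(w_k,s_i)=-\rho^{2i}\int_\rho z^{k-i+1}\frac{\psi}{\ell^2}=0 .
$$

Thus $s_k$ is the Galerkin approximation of $D_k=s_k+w_k$, and (2.2) holds with $\epsilon=0$. Moreover, $|w_k|^2/|D_k|^2=I_w/(I_w+I_s)\le\delta^2$ and $E_k=\rho^kE_0>0$. ∎

**THEOREM 5.3.** *Let $0<\Lambda<\Lambda_0$. There is $C=C(\tau,\Lambda)$ such that, for all $\kappa\ge1$ and $\delta,\epsilon\in[0,1)$ with $(1-\delta^2)\log^2\kappa\le\Lambda$,*

$$
\rho_*\ge1-C\,(1-\delta)^2/\kappa .
$$

*Proof.* Fix $\lambda\in(\Lambda/\Lambda_0,1)$. We first construct the functions of Lemma 5.2 for given $\rho\in(\gamma,1)$ and $\beta>0$, and then choose the parameters.

*Step 1. The function $t$.* The map $\xi=(z-\rho)/(z+\rho)$ sends the exterior of the circle onto the right half-plane. For $z=\rho e^{i\theta}$, we have $\xi=iy$ with $y=\tan(\theta/2)$. The map

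$$
t\mapsto\hat t=\frac{\rho-1+t}{\rho+1-t}
$$

is an increasing bijection from $(1-\rho,1+\rho)\supset[t_1,\tau]$ onto $(0,\infty)$, and

$$
t-\ell=(\rho+1-t)\,\frac{\xi+\hat t}{1-\xi}. \tag{5.4}
$$

Let $0<x_0<1$ and $\varphi\ge0$ satisfy $\varphi\log(1/x_0)\le\lambda\hat\tau$. Define

$$
G(z)=\frac1{1-\xi}\Big(\xi+\hat\tau-\varphi\int_{x_0}^1\frac{dx}{\xi+x}\Big).
$$

For $\operatorname{Re}\xi\ge0$, the expression in parentheses has real part at least $(1-\lambda)\hat\tau$. At $z=-\rho$, the function $G$ has a removable singularity, with value $-1$. Hence $1/G$ is holomorphic near $\{|z|\ge\rho\}\cup\{\infty\}$ and vanishes at $\infty$.

On the circle, define $n$ and $t=t(z)$ by

$$
n=1+\varphi\int_{x_0}^1\frac{dx}{x^2+y^2},\qquad n\hat t=\hat\tau-\varphi\int_{x_0}^1\frac{x\,dx}{x^2+y^2}.
$$

Both functions are even in $y$. From (5.4) and $1\le n\le1+\varphi/x_0$, we get

$$
G=\frac{n(t-\ell)}{\rho+1-t},\qquad n\hat t\ge(1-\lambda)\hat\tau,\qquad\frac{(1-\lambda)\hat\tau}{1+\varphi/x_0}\le\hat t\le\hat\tau. \tag{5.5}
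$$

In particular, $t\le\tau$. The condition $t\ge t_1$ is checked in Steps 3 and 4.

*Step 2. The densities.* Let

$$
R=\frac{|z-\rho|^2(\rho+1-t)}{nt\,|\ell+\beta|^2},\qquad R_0=\frac1{(1-\lambda)\hat\tau}.
$$

On the circle, $\operatorname{Re}\ell>0$ and $|\ell|^2=(1-\rho)^2+4\rho\sin^2(\theta/2)$. Therefore

$$
|z-\rho|\le|\ell|\le|\ell+\beta|,\qquad|\ell+\beta|^2\ge\frac{\beta^2+4\rho y^2}{1+y^2}. \tag{5.6}
$$

It follows that $R\le1/(n\hat t)\le R_0$. We define the nonnegative functions

$$
H_0=\beta(R_0-R),\qquad H_1=R\,\frac{(t+\beta)|\ell|^2}{|t-\ell|^2}.
$$

Using (5.5), $\overline{G(z)}=G(\rho^2/z)$, and $|z-\rho|^2=-\rho(z-\rho)^2/z$, we compute

$$
\psi+\beta R_0\ell=R\,\ell\,\frac{t(\bar\ell+\beta)}{t-\bar\ell}
=\frac{|z-\rho|^2}{\overline{G(z)}}\,\frac\ell{\ell+\beta}
=-\frac{\rho(z-\rho)^2}{z\,G(\rho^2/z)}\,\frac{1-z}{1+\beta-z}.
$$

By Step 1, the last expression is holomorphic near $|z|\le\rho$, and so is $\psi$. Furthermore, $\int_\rho|\ell|^{-2}=1/(1-\rho^2)$ and $d\theta=2\,dy/(1+y^2)$. With (5.6), this gives

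$$
I_w=\rho^2\int_\rho\frac{\beta R_0+tR}{|\ell|^2}\le\frac{\beta R_0}{1-\rho}+\frac4\pi\int_0^\infty\frac{dy}{n\,(\beta^2+4\rho y^2)}. \tag{5.7}
$$

If $\rho\to1$, $\beta\to0$, and $\varphi\to0$, then $n\to1$ and $t\to\tau$ for each fixed $\theta$ with $0<|\theta|<\pi$. Fatou's lemma and Poisson's formula then give

$$
\liminf I_s\ge\frac{2-\tau}{2\pi}\int_{-\pi}^{\pi}\frac{|1-e^{i\theta}|^2}{|e^{i\theta}-1+\tau|^2}\,d\theta=2. \tag{5.8}
$$

*Step 3. Large $\kappa$.* Let $\mu=1-\delta^2$ and $L=\log\kappa$, so that $\mu\le\Lambda/L^2$. For a constant $\Gamma$ to be fixed below, set

$$
\beta=\Gamma\mu t_1,\qquad1-\rho=\Gamma^2\mu^2t_1, \tag{5.9}
$$

and

$$
x_0=\frac{t_1}{(1-\lambda)L},\qquad\varphi=\frac{\lambda\hat\tau}{\log(1/x_0)}.
$$

We let $\kappa\to\infty$, with all estimates uniform in the admissible $\delta$. Eventually $\rho>\gamma$, and

$$
\hat\tau\to\frac{\Lambda_0}{\pi^2},\qquad\log\frac1{x_0}=(1+o(1))L,\qquad\frac\varphi{x_0}=(1+o(1))\frac{\lambda(1-\lambda)\hat\tau}{t_1}.
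$$

By (5.5), $\hat t\ge(1+o(1))t_1/\lambda\ge t_1\ge\hat t_1$ for large $\kappa$. Thus $t\ge t_1$.

The function $n$ decreases for $y>0$, and

$$
n\ge\frac\varphi y\Big(\arctan\frac1y-\arctan\frac{x_0}y\Big)\ge\frac\varphi y\Big(\frac\pi2-y-\frac{x_0}y\Big).
$$

We split the last term of (5.7) into four parts.

- On $[0,x_0]$, we have $n\ge\varphi/(2x_0)$. The contribution is at most $Ct_1/\beta$.
- On $[x_0,x_0L]$, we have $n\ge\varphi/(2y)$. The contribution is $O(L\log L)$.
- On $[x_0L,1/L]$, we have $n\ge(\pi/2-2/L)\varphi/y$. The contribution is at most $(2+o(1))L/(\pi^2\varphi)=(2+o(1))L^2/(\lambda\Lambda_0)$.
- On $[1/L,\infty)$, we have $n\ge1$. The contribution is $O(L)$.

Since $t_1/\beta=\beta/(1-\rho)=1/(\Gamma\mu)$, we obtain

$$
\mu I_w\le\frac{2\Lambda}{\lambda\Lambda_0}+\frac C\Gamma+o(1),
$$

where $C$ does not depend on $\Gamma$. We fix $\Gamma$ so that the sum of the first two terms is smaller than $2$. By (5.8), $\delta^2I_s\ge2-o(1)$. Hence there is $\kappa_1=\kappa_1(\tau,\Lambda)$ such that Lemma 5.2 applies for $\kappa\ge\kappa_1$. It gives

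$$
1-\rho_*\le\Gamma^2\mu^2t_1\le4\Gamma^2\tau\,(1-\delta)^2/\kappa. \tag{5.10}
$$

*Step 4. Bounded $\kappa$.* For $\kappa<\kappa_1$, take $\varphi=0$, so that $n=1$ and $t=\tau$. Use (5.9) with a new constant $\Gamma$. For $\delta$ close to $1$, we have $\rho>\gamma$, and (5.7) gives $\mu I_w\le C\kappa_1/\Gamma$. We fix $\Gamma$ so that this is at most $1$. By (5.8), there is $\delta_1=\delta_1(\tau,\Lambda)<1$ such that Lemma 5.2 gives (5.10) for $\delta\ge\delta_1$. For $\kappa<\kappa_1$ and $\delta<\delta_1$, the assertion is trivial once $C\ge\kappa_1/(1-\delta_1)^2$. ∎

Combining the two theorems with (5.1), we obtain the transition for exact Galerkin solves.

**COROLLARY 5.4.** *Let $\epsilon=0$ and fix $\tau\in(0,2)$. Let $\kappa\to\infty$, and let $\delta=\delta(\kappa)<1$ be such that $(1-\delta^2)\log^2\kappa\to\Lambda\in[0,\infty]$.*

(i) *If $\Lambda>\pi^2\tau/(2-\tau)$, then $(1-\rho_*)/(1-\gamma)\to1$.*

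(ii) *If $\Lambda<\pi^2\tau/(2-\tau)$, then $(1-\rho_*)/(1-\gamma)$ eventually lies between two positive multiples of $(1-\delta)^2$. In particular, it tends to $0$.*

*Remark 5.5.* For fixed $\tau$, $\delta<1$, and $\epsilon<\epsilon_0$, Theorem 5.1 gives $(1-\rho_*)/(1-\gamma)\to1$ as $\kappa\to\infty$. The threshold (1.3) tends to zero in the same limit. These statements concern the asymptotic factor, and we do not claim that the constant in front of it is uniform in $\kappa$. The examples in Theorem 5.3 are abstract and infinite-dimensional, although $\dim V_k\le k$.

## 6. Applications to the Stokes system.

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded polyhedral Lipschitz domain, and let $f\in L^2(\Omega)^d$. We consider

$$
-\Delta u-\nabla p=f,\qquad\operatorname{div}u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
$$

This is (1.2) with $V=H_0^1(\Omega)^d$, $P=L_0^2(\Omega)$, $a(u,v)=(\nabla u,\nabla v)$, $B=\operatorname{div}$, and $g=0$. Here $m>0$ and $M\le1$.

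The construction of spaces $V_k$ that meet the accuracy tests was left as a problem in [2]. We show that, for linear convergence, no test on the discretization error is needed: one standard adaptive refinement per step is enough.

Let $\mathcal T_1$ be a conforming simplicial mesh suitable for newest vertex bisection, and let $\mathcal T$ be any conforming refinement obtained by this rule. Let $V(\mathcal T)\subset V$ be the continuous piecewise polynomials of a fixed positive degree. Let $P(\mathcal T)\subset P$ be the discontinuous piecewise polynomials of one degree less. For $v\in V(\mathcal T)$, $q\in P(\mathcal T)$, and $\mathcal M\subset\mathcal T$, the residual estimator is

$$
\mathcal E(\mathcal M;v,q)^2=\sum_{S\in\mathcal M}\Big(|S|^{2/d}\|f+\Delta v+\nabla q\|_{L^2(S)}^2+|S|^{1/d}\big\|[(\nabla v+qI)\mathbf n]\big\|^2_{L^2(\partial S\cap\Omega)}\Big),
$$

where $[\cdot]$ denotes the jump across a face. We use three standard properties; see [8] and [10, section 3.1].

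(E1) If $v$ is the Galerkin approximation in $V(\mathcal T)$ of $U=A^{-1}(f-B^*q)$, then $|U-v|\le C\,\mathcal E(\mathcal T;v,q)$.

(E2) For two pairs in $V(\mathcal T)\times P(\mathcal T)$,
$$|\mathcal E(\mathcal T;v,q)-\mathcal E(\mathcal T;v',q')|\le C(|v-v'|+\|q-q'\|).$$

(E3) If $\mathcal T'$ is a refinement of $\mathcal T$ in which every element of $\mathcal M$ is bisected, then
$$\mathcal E(\mathcal T';v,q)^2\le\mathcal E(\mathcal T;v,q)^2-(1-2^{-1/d})\,\mathcal E(\mathcal M;v,q)^2 .$$

**ALGORITHM 6.1** (single-loop adaptive Uzawa method). *Let $0<\theta\le1$, $u_0=0$, and $p_0=0$. For $k=1,2,\dots$, do the following.*

1. *Perform one step of Algorithm 2.1 on $V_k=V(\mathcal T_k)$, with an algebraic solver satisfying (2.2).*
2. *Compute $\mathcal E_k=\mathcal E(\mathcal T_k;u_k,p_{k-1})$, and choose $\mathcal M_k\subset\mathcal T_k$ with $\mathcal E(\mathcal M_k;u_k,p_{k-1})^2\ge\theta\,\mathcal E_k^2$.*
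3. *Let $\mathcal T_{k+1}$ be a conforming refinement in which every element of $\mathcal M_k$ is bisected.*

By induction, $u_k\in V_k$ and $p_k\in\operatorname{div}V_k\subset P(\mathcal T_k)$, so the pressure update can be carried out exactly. The pairs $(V(\mathcal T_k),P(\mathcal T_k))$ need not be stable.

**THEOREM 6.2.** *Let $0<\alpha<2$, $0\le\epsilon<(2-\alpha)/(2+\alpha)$, and $0<\theta\le1$. There are $\rho<1$ and $K$, depending only on $\Omega$, $\mathcal T_1$, the polynomial degree, $\alpha$, $\epsilon$, and $\theta$, such that Algorithm 6.1 satisfies*

$$
E_k+\mathcal E_k\le K\rho^k(E_0+\mathcal E_1),\qquad k\ge1 .
$$

*Proof.* Since $M\le1$, we have $\epsilon<\epsilon_0$. In this proof, $C$ may depend on the quantities listed in the theorem, but not on $\rho$, $n$, or $N$. The constant $C_n$ may also depend on $n$. Let $y_k=\|p_k-p_{k-1}\|=\alpha\|Be_k\|$.

By (2.2), $|d_k-s_k|\le\epsilon|s_k|/(1-\epsilon)$. We apply (E1) to $v=u_{k-1}+d_k$ and $q=p_{k-1}$, and then use (E2). This gives

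$$
|w_k|\le C(\mathcal E_k+|s_k|).
$$

Let $\gamma_1=(1-(1-2^{-1/d})\theta)^{1/2}<1$. From (E2), (E3), and the choice of $\mathcal M_k$,

$$
\mathcal E_{k+1}\le\gamma_1\mathcal E_k+C(|s_{k+1}|+y_k).
$$

Hence, for $(1+\gamma_1)/2\le\rho<1$,

$$
\|w\|_{\rho,N}+\|\mathcal E\|_{\rho,N}\le C\big(\mathcal E_1+\|s\|_{\rho,N}+\|y\|_{\rho,N}\big). \tag{6.1}
$$

Let $n$ be a positive integer. For $k\ge n$, we have $q_k-q_{k-n}=\alpha B\sum_{i=0}^{n-1}e_{k-i}$. Comparing each $e_{k-i}$ with $e_k$, we obtain

$$
y_k\le\frac{\|q_k\|+\|q_{k-n}\|}n+\alpha M\sum_{i=0}^{n-1}|s_{k-i}| .
$$

For $k<n$, we have $y_k\le\alpha M(|e_0|+\sum_{i=1}^k|s_i|)$. If $\rho^n\ge1/2$ and $\rho\ge(1+\gamma)/2$, Lemma 2.3 therefore yields

$$
\|y\|_{\rho,N}\le\frac Cn\|w\|_{\rho,N}+C_n\big(\|s\|_{\rho,N}+E_0\big).
$$

We insert this in (6.1) and fix $n$ so large that the term with $\|w\|_{\rho,N}$ can be absorbed. Then

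$$
\|w\|_{\rho,N}+\|\mathcal E\|_{\rho,N}\le C_n\big(\|s\|_{\rho,N}+E_0+\mathcal E_1\big).
$$

Now choose $\nu$ so small that $C_n\sqrt\nu\le1/2$ and that the number $\rho$ of Theorem 3.3 satisfies the three lower bounds imposed above. That theorem gives $\|w\|_{\rho,N}+\|\mathcal E\|_{\rho,N}\le K(E_0+\mathcal E_1)$ for all $N$. Lemma 2.3 completes the proof. ∎

*Remark 6.3.* Convergence of an adaptive Uzawa finite element method without a discrete LBB condition goes back to Bänsch, Morin, and Nochetto [5]. Their method runs an inner adaptive loop until a prescribed, decreasing tolerance is met. The methods of [16] and [10] use several nested loops and attain optimal rates with respect to the number of elements. Algorithm 6.1 has no inner refinement loop. Theorem 6.2 concerns the number of steps only, and we make no claim about the size of the meshes.

## 7. Conclusion.

On nested spaces, the inexact Uzawa algorithm with tolerances $0\le\epsilon\le\delta<1$ converges for all problems and all admissible inner solves if and only if $\epsilon<(2-\alpha M^2)/(2+\alpha M^2)$. Under this condition, and for fixed $\tau$ and $\epsilon$, the worst-case asymptotic speed is governed by $(1-\delta^2)\log^2\kappa$. If this quantity stays above a constant larger than $\Lambda_\epsilon$, the speed approaches that of the exact method as $\kappa\to\infty$. If it stays below a constant smaller than $\Lambda_0$, the iteration is slower by a factor of exact order $(1-\delta)^{-2}$. For exact Galerkin solves the two constants coincide. The behavior at the critical value, and the location of the transition within $[\Lambda_0,\Lambda_\epsilon]$ for $\epsilon>0$, are not determined here.

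## REFERENCES

[1] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, Stanford, CA, 1958.

[2] C. Bacuta, *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44 (2006), pp. 2633–2649.

[3] C. Bacuta, *Schur complements on Hilbert spaces and saddle point systems*, J. Comput. Appl. Math., 225 (2009), pp. 581–593.

[4] C. Bacuta and P. Monk, *Multilevel discretization of symmetric saddle point systems without the discrete LBB condition*, Appl. Numer. Math., 62 (2012), pp. 667–681.

[5] E. Bänsch, P. Morin, and R. H. Nochetto, *An adaptive Uzawa FEM for the Stokes problem: Convergence without the inf-sup condition*, SIAM J. Numer. Anal., 40 (2002), pp. 1207–1229.

[6] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

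[7] C. Carstensen, M. Feischl, M. Page, and D. Praetorius, *Axioms of adaptivity*, Comput. Math. Appl., 67 (2014), pp. 1195–1253.

[8] J. M. Cascón, C. Kreuzer, R. H. Nochetto, and K. G. Siebert, *Quasi-optimal convergence rate for an adaptive finite element method*, SIAM J. Numer. Anal., 46 (2008), pp. 2524–2550.

[9] X.-L. Cheng, *On the nonlinear inexact Uzawa algorithm for saddle-point problems*, SIAM J. Numer. Anal., 37 (2000), pp. 1930–1934.

[10] G. Di Fratta, T. Führer, G. Gantner, and D. Praetorius, *Adaptive Uzawa algorithm for the Stokes equation*, ESAIM Math. Model. Numer. Anal., 53 (2019), pp. 1841–1870.

[11] H. C. Elman and G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.

[12] M. Feischl, *Inf-sup stability implies quasi-orthogonality*, Math. Comp., 91 (2022), pp. 2059–2094.

[13] O. Gannot, *A frequency-domain analysis of inexact gradient methods*, arXiv:1912.13494.

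[14] T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods*, arXiv:2609.16265, 2026.

[15] Q. Hu and J. Zou, *Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems*, Numer. Math., 93 (2002), pp. 333–359.

[16] Y. Kondratyuk and R. Stevenson, *An optimal adaptive finite element method for the Stokes problem*, SIAM J. Numer. Anal., 46 (2008), pp. 747–775.

[17] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[18] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997), pp. 819–830.
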